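# Paying a Little More: Approximation Schemes and Hardness for Source Selection in Data Fusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Buying data sources for fusion means trading accuracy against cost. Dong, Saha and Srivastava formalized this trade-off for the fusion models VOTE, ACCU and POPACCU. They classified source selection as NP-complete given an accuracy oracle, and proposed a heuristic without a guarantee.

This paper determines how well the problem can be approximated in several central cases. For $m$ independent full-coverage sources under VOTE, with any common distribution of false values, we meet any attainable accuracy target *exactly*, at $1+\varepsilon$ times the minimum cost. The algorithm evaluates $m^{O(1/\varepsilon)}$ sets in polynomial time each and uses no oracle. Given the oracle, the same guarantee holds for ACCU when its uniformity assumption is correct, and for POPACCU with one false value. In contrast, deciding whether a target is attainable at all is NP-hard for POPACCU with two false values, for ACCU when it wrongly presumes more than those two, and for VOTE with partial coverage. With partial coverage, selection is NP-hard for all three models even at unit costs, which answers a question of Dong et al.

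## 1. INTRODUCTION

### 1.1 Motivation

An integration system must decide which sources to pay for before it can resolve their conflicts. Dong, Saha and Srivastava [5] pose three versions of this decision: minimize cost subject to a required gain (MINCLIMITG), maximize gain within a budget (MAXGLIMITC), and maximize gain minus cost (MARGINALISM). Their main complexity result, Theorem 5.4 of [5], states that all three are NP-complete for arbitrary costs, assuming an oracle for fusion accuracy. It leaves open whether any of them can be approximated.

One could allow a small loss of accuracy. For the gain functions used in [5], however, such a loss can be expensive.

EXAMPLE 1.1. *Suppose there is one false value. Voting among three sources of accuracy .9 has accuracy .972, and voting among three sources of accuracy .89 has accuracy about .966. The* STEPGAIN *function of [5] has a milestone at .97, and the two gains are about 300 and 202. Losing less than .006 in accuracy forfeits about a third of the gain.* □

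We therefore look for algorithms that lose *no* accuracy and pay only slightly more.

### 1.2 Challenges

There are three obstacles. First, rounding the source accuracies may move the result across a milestone. Second, an extra source can lower the accuracy of voting, so a superset of an optimal selection need not be feasible. Third, the estimator in [5] has additive error up to $(1-p)/(1+p)$, where $p$ is the largest false-value popularity, and exact estimation is conjectured there to be #P-hard even for VOTE.

### 1.3 Our contributions

We assume independent sources that share one distribution of false values. Table 1 summarizes the results on selection.

First, we compute the accuracy of VOTE exactly in polynomial time. In this model the conjecture above is thus false unless #P has polynomial-time algorithms (Section 4).

Second, we give a polynomial-time approximation scheme (PTAS) for MINCLIMITG in the first two rows of Table 1. The same method attains the optimal gain of MAXGLIMITC with $1+\varepsilon$ times the budget. It also gives a PTAS for unbudgeted MARGINALISM whenever each single source earns a fixed fraction of the maximum gain, even if the gain is discontinuous. The exponent $O(1/\varepsilon)$ is optimal among oracle algorithms that rely only on the ordering property we use (Sections 5.2 and 5.3).

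Third, in the two remaining full-coverage rows of the table, we strengthen NP-hardness to inapproximability within any factor. This holds even at unit costs (Section 5.1).

Finally, we settle the problem left open in Section 6 of [5]. With partial coverage and unit costs, selection is NP-hard for all three models, already with one false value (Section 6).

**Table 1: Results for MINCLIMITG. Inapproximability assumes P ≠ NP.**

| Model | Coverage | Result |
|---|---|---|
| VOTE, any popularities | full | PTAS, no oracle |
| ACCU with its $n$ uniform false values; POPACCU with one false value | full | PTAS with the oracle of [5] |
| POPACCU, two uniform false values | full | no approximation |
| ACCU with $n\ge3$, but two uniform false values | full | no approximation |
| VOTE, one false value | partial | no approximation |
| ACCU ($n=1$) and POPACCU, one false value | partial | NP-hard at unit costs |

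## 2. PROBLEM DEFINITION

### 2.1 Data fusion

There are $m\ge2$ sources. Source $S$ has accuracy $A(S)\in(0,1)$ and cost $C(S)\ge0$, and costs add up. The false values have listed popularities $p_1,\dots,p_\nu$ summing to 1. All numbers are rationals written in binary.

Independently of the others, $S$ provides the true value with probability $A(S)$ and the $v$-th false value with probability $(1-A(S))p_v$. As in [5], every source is *good*: $A(S)>(1-A(S))p_v$ for all $v$. Under *partial coverage*, $S$ behaves in this way with probability $V(S)$ and is otherwise silent. Coverage is full unless we say otherwise.

Write $o(S)=A(S)/(1-A(S))$ for the *odds* of $S$, and $o(P)=\prod_{S\in P}o(S)$ for a set $P$. A fusion model outputs a provided value of highest score, breaking ties uniformly at random. Suppose that $N$ sources provide values and that a particular value comes from the set $P$. VOTE gives it the score $|P|$. The other models give it the score $b_N(|P|)\,o(P)$, where

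$$b_N(x)=n^x\ \ \text{(ACCU)},\qquad b_N(x)=x^{-x}(N-x)^{-(N-x)}\ \ \text{(POPACCU)},$$

and $0^0=1$. These scores are the exponentials of the confidences in [5]. We call ACCU *matched* if there are exactly $n$ false values, each of popularity $1/n$.

For a set $T$ of sources, $\hat A(T)$ is the exact probability that fusion outputs the true value. It counts as a failure if no value is provided. An *oracle* returns $\hat A(T)$.

### 2.2 Source selection

The gain $G$ is a non-decreasing, polynomial-time computable function on $[0,1]$ with $G(0)=0$.

DEFINITION 2.1 ([5]).
- MINCLIMITG *minimizes $C(T)$ subject to $G(\hat A(T))\ge\tau_g$.*
- MAXGLIMITC *maximizes $G(\hat A(T))$ subject to $C(T)\le\tau_c$.*
- MARGINALISM *maximizes the profit $G(\hat A(T))-C(T)$ subject to $C(T)\le\tau_c$. It is* unbudgeted *if $\tau_c=\infty$.* □

Our reductions start from the NP-complete problem SUBSET SUM [9]. Its input consists of positive integers $s_1,\dots,s_r$ with sum $\sigma$ and an integer $1\le t\le\sigma$, and it asks whether some subset sums to $t$.

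The reductions fix their parameters one at a time. Constants in $O,\Omega,\Theta$ may depend on the instance and on parameters fixed earlier. They come from sums of at most exponentially many products of polynomially many rationals of polynomial length, and they lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Hence "small enough" and "large enough" can always be met with polynomially many bits.

## 3. PROPERTIES OF FUSION MODELS

Our algorithm needs to know what happens when a source is replaced by a more accurate one.

DEFINITION 3.1. *A set $T'$* dominates *$T$ if some bijection from $T$ to $T'$ never lowers accuracy. An accuracy function is* order-respecting *if $\hat A(T')\ge\hat A(T)$ whenever $T'$ dominates $T$.* □

The next lemma is close to Lemma 5.2 of [5], and its two-valued Bayesian case appears in [14]. We prove it because its hypotheses matter.

LEMMA 3.2. *VOTE, matched ACCU, and POPACCU with one false value are order-respecting.* □

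PROOF. For VOTE, couple each $S\in T$ with its image $S'$. Let $S'$ repeat the value of $S$, except that it corrects a false value with probability $(A(S')-A(S))/(1-A(S))$. Then $S'$ has the right distribution. If the true value had the most votes before a correction, it is the unique winner afterwards. So corrections never lower the probability of success.

For matched ACCU, let the truth be uniform over the $n+1$ values. By symmetry this does not change $\hat A$. The likelihood of a value with providers $P$ is proportional to $n^{|P|}o(P)$. Since sources are good, this exceeds 1 for provided values, while it equals 1 for the others. So ACCU outputs a most probable value, and no randomized rule is more accurate.

A source of accuracy $a$ can simulate one of accuracy $a'\in(\frac1{n+1},a]$: with probability $(a-a')/(a-\frac1{n+1})$, replace its value by a uniformly random one. Some randomized rule on $T'$ therefore achieves $\hat A(T)$, and ACCU on $T'$ does at least as well.

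With one false value, POPACCU coincides with ACCU for $n=1$, because $b_N(x)=b_N(N-x)$. □

Outside these cases, two statements of [5] need correction.

EXAMPLE 3.3. *Let ACCU use $n=100$ when there is one false value. On accuracies $(.999,.6,.6)$ it always follows the first source, since $99900>150^2$, and so has accuracy .999. On $(.999,.8,.8)$ it takes the majority, since $99900<400^2$, and has accuracy .95968. The most accurate sources of a given number need not be best, contrary to Lemma 5.2 of [5].*

*Next take two equally popular false values and three sources of accuracy .4. Their odds are below 1, so POPACCU sides with the lone source in a two-to-one split. Its accuracy is $.064+.216+.216/3=.352<.4$. So POPACCU is not monotonic, contrary to Theorem 3.4 of [5].* □

## 4. QUALITY ESTIMATION

We remove the oracle for VOTE by using the classical generating function for multinomial counts (see [10]).

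THEOREM 4.1. *For VOTE, $\hat A(T)$ can be computed exactly in polynomial time, for any popularities and any coverages.* □

PROOF. Let $P(a,f)$ be the probability of $a$ true and $f$ false votes. It is the coefficient of $X^aY^f$ in

$$\prod_{S\in T}\bigl(1-V(S)+V(S)A(S)X+V(S)(1-A(S))Y\bigr).$$

Given $(a,f)$, the false votes are multinomial with parameters $f$ and $p_1,\dots,p_\nu$, whichever sources cast them. For $a\ge1$, the probability that no false value has more than $a$ votes and exactly $j$ have $a$ votes is

$$W(a,f,j)=f!\,[z^fy^j]\prod_{v=1}^{\nu}\Bigl(\sum_{i<a}\frac{(p_vz)^i}{i!}+y\,\frac{(p_vz)^a}{a!}\Bigr).$$

Hence $\hat A(T)=\sum_{a\ge1}\sum_{f,j}P(a,f)W(a,f,j)/(j+1)$. We can truncate all products at degree $m$ in each variable. They then have $O(m^2)$ coefficients, each of polynomial length. □

This does not conflict with the #P-hardness results in [5, Theorem 4.2] and [8], where each source has its own distribution over the values.

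## 5. SOURCE SELECTION

Section 5.1 shows that approximation can be impossible when Lemma 3.2 does not apply. Section 5.2 gives the schemes for the cases where it does, and Section 5.3 bounds what any method based only on that lemma can achieve.

### 5.1 Complexity results

THEOREM 5.1. *Let there be two false values of popularity $1/2$, and let the model be POPACCU, or ACCU with a fixed integer $n\ge3$. Given $\theta$ and full-coverage sources of accuracy at least $1/2$, it is NP-hard to decide whether some $T$ has $\hat A(T)\ge\theta$.* □

The reduction uses four very accurate sources, which decide the output except in two kinds of conflict. In one kind, too much weight from the other sources overturns a better decision. In the other, much rarer kind, those sources help. The best selection therefore takes as much weight as it can without crossing a threshold.

PROOF. Take a SUBSET SUM instance and put $K=1000r$. We use at most $K+r+4\le1.01K$ sources.

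**Facts about the scores.** For $0\le k\le K+r$ and $N=k+4$, let

$$B_k=\max\{\,b_N(2+j)/b_N(2+i):\ i,j\ge0,\ i+j\le k\,\}.$$

Both models have the following properties.

- **(P1)** $b_N(i)<b_N(j)$ if $1\le i<j$ and $i+j<N$.
- **(P2)** The maximum $B_k$ is attained with $i=0$ and some $j\ge\lfloor k/2\rfloor$. Also $B_0\le B_1<B_2<\cdots$.
- **(P3)** If $i+j\le k$ and $2b_N(2+j)\ge B_K\,b_N(2+i)$, then $2^{j+2}\le B_K$.

For ACCU they follow from $B_k=n^k$ and $j\le1.001K$.

For POPACCU, $b_N(x)=N^{-N}2^{Nh(x/N)}$, where $h$ is the binary entropy. This is symmetric about $N/2$ and strictly increasing up to $N/2$. That gives (P1), and shows that $i=0$, $j=\lfloor k/2\rfloor$ attains $B_k$. With the increasing function $\psi(x)=(x+1)^{x+1}/x^x$, we have $B_{k+1}/B_k=\psi(N-2)/\psi(\lfloor N/2\rfloor)$, which completes (P2). Since $K$ is even and at least 1000,

$$B_K=\frac{2^{K+6}}{(K+4)^2}\Bigl(1-\frac2{K+4}\Bigr)^{K+2}\ge\frac{2^{K+3}}{(K+4)^2}\ge2^{.98K+2}.$$

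The hypothesis of (P3) thus gives $h((2+j)/N)\ge.98/1.01>h(3/4)$. So $j+2\le3N/4\le.76K$, and (P3) follows.

**Construction.** Choose a rational $\xi\in(1,2)$ such that $\xi^2<b_N(j)/b_N(i)$ for all $i,j,N$ in (P1). There are $K+r$ *light* sources: $r$ *items* with odds $1+\eta s_i$, and $K$ *fillers* with odds 1. For a set $L$ of light sources, let $s(L)$ be the sum of the $s_i$ over its items. Put

$$R=B_K\bigl(1+\eta(t+\tfrac12)\bigr).$$

Call $L$ *safe* if $|L|<K$, or if $|L|=K$ and $s(L)\le t$. We have $o(L)=1+\eta s(L)+O(\eta^2)$. By (P2), for small enough $\eta>0$, every $L$ satisfies $o(L)<\xi$ and

$$B_{|L|}\,o(L)<R\ \text{ if $L$ is safe},\qquad B_{|L|}\,o(L)>R\ \text{ otherwise}.\tag{1}$$

Step 4 adds one more smallness condition on $\eta$, which does not involve the next parameter.

Last, choose $M$ large enough and add four *heavy* sources $H_1,H_2,H_4,H_5$ with respective odds

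$$M,\qquad \xi M^2/R,\qquad M^4,\qquad \xi M^5.$$

We call the subscript of a heavy source its *weight*. The score of a provided value is $\Theta(M^w)$, where $w$ is the total weight of its heavy providers.

By symmetry, we may take the truth to be uniform over the three values. Given truth $v$, an observation of $T$ has probability $Z\Lambda_v$, where

$$Z=\prod_{S\in T}\frac{1-A(S)}2,\qquad \Lambda_v=\prod_{S\text{ provides }v}2\,o(S).$$

The *baseline* rule looks only at the four heavy sources and outputs the value whose providers have the largest product of odds. Let $A_0$ be its accuracy. It can fail only if the wrong heavy sources have total weight at least 7 or are exactly $H_5,H_1$. Thus $1-A_0\le2M^{-6}$.

**Step 1: a set $T$ that misses a heavy source has $\hat A(T)<A_0$.** Suppose $T$ misses $H_2$, $H_4$ or $H_5$. Then its heavy members split into two groups, possibly empty, of weight at most 5 each. Consider an observation in which the groups provide different values $v$ and $v'$. Both $Z\Lambda_v$ and $Z\Lambda_{v'}$ are $\Omega(M^{-5})$, and the output misses at least one of $v,v'$. So the error probability is $\Omega(M^{-5})$.

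Suppose instead that $H_1$ is the only heavy source missing. With probability at least $R/(8\xi M^6)>2M^{-6}$, the sources $H_4$ and $H_2$ provide the same false value. That value then wins.

**Step 2: only two conflicts matter.** From now on, $T$ consists of all heavy sources and a light set $L$. Put $k=|L|$ and $N=k+4$. Group the heavy sources by the values they provide. Fusion agrees with the baseline unless two groups share the largest weight. Among the partitions of $\{1,2,4,5\}$ into at most three groups, this happens only for

$$\text{(I)}\ \ \{H_5,H_1\}\mid\{H_4,H_2\},\qquad\qquad\text{(II)}\ \ \{H_5\}\mid\{H_4,H_1\}\mid\{H_2\}.$$

In either case let $x$ be the value of $H_5$ and $y$ that of $H_4$. The baseline outputs $x$, and fusion outputs $x$ or $y$. Let $L_x,L_y$ be the light providers of these values, with sizes $i,j$. Write $\hat A(T)=A_0+\Delta_{\rm I}+\Delta_{\rm II}$, where the last two terms are the changes in success probability on the two conflicts.

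**Step 3: conflict (I).** Here $y$ is output with positive probability exactly when

$$b_N(2+j)\,o(L_y)\ \ge\ R\,b_N(2+i)\,o(L_x).\tag{2}$$

If $L$ is safe, (1) rules this out, so $\Delta_{\rm I}=0$.

If $L$ is unsafe, take $i=0$ and $j$ as in (P2). Since $j\ge K/2\ge r$, we can place all selected items in $L_y$. By (1), this observation satisfies (2). Moreover, every observation satisfying (2) meets the hypothesis of (P3), so

$$\frac{\Lambda_y}{\Lambda_x}=\frac{2^{j-i}o(L_y)}{R\,o(L_x)}\le\frac{2^{j+1}}{B_K}\le\frac12 .$$

Every departure from the baseline is therefore harmful. As $Z\Lambda_x=\Theta(M^{-6})$, an unsafe $L$ has $\Delta_{\rm I}=-\Omega(M^{-6})$.

**Step 4: conflict (II).** Fusion compares $\xi\,b_N(1+i)\,o(L_x)$ with $b_N(2+j)\,o(L_y)$. We have $(1+i)+(2+j)<N$ and $o(L)<\xi$. By (P1) and the choice of $\xi$, the output is $x$ if $i>j$ and $y$ otherwise.

Let $\pi=\Theta(M^{-7})$ be the probability that (II) occurs and $y$ is true. The probability that (II) occurs and $x$ is true is $\xi\pi/2$. Let $D$ be the number of light votes for the true value minus the number for one designated false value. Then

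$$\Delta_{\rm II}=\pi\,g(L),\qquad g(L)=\Pr(D\ge0)-\tfrac\xi2\Pr(D\le0).$$

Let $g_k$ be the value of $g$ on $k$ sources of odds 1, so that $g_0=1-\xi/2>0$. For such sources, $D$ is a sum of steps $+1,0,-1$ with probabilities $\frac12,\frac14,\frac14$. Negating all steps shows that $\Pr(D=1)=2\Pr(D=-1)$. Adding one step to $k$ steps therefore gives

$$g_{k+1}-g_k=\tfrac{\xi-1}4\Pr(D=0)+\tfrac{2-\xi}4\Pr(D=-1)>0.$$

The function $g$ is symmetric and multi-affine in the light accuracies, which equal $\frac12+\eta s_i/4+O(\eta^2)$ for items. For $K$ sources, let $\lambda$ be its partial derivative in one accuracy at the point where all accuracies are $\frac12$. Now $g$ is the expectation of a non-decreasing function of $D$ that rises by $\xi/2$ from 0 to 1. Considering the event that the other $K-1$ steps are zero gives $\lambda\ge4^{-K}$. Hence

$$g(L)=g_k+O(\eta)\ \text{ for }k<K,\qquad g(L)=g_K+\lambda\eta\,s(L)/4+O(\eta^2)\ \text{ for }k=K.$$

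Put $g^*=g_K+\lambda\eta(t-\frac12)/4$. For small enough $\eta$, a safe $L$ has $g(L)\ge g^*$ exactly when $|L|=K$ and $s(L)=t$.

**Step 5: the target.** Set $\theta=A_0+\pi g^*$, which exceeds $A_0$. It is computable in polynomial time: $A_0$ and $\pi$ involve four sources, and $g_K$ and $\lambda$ come from sums of at most $K$ identical steps.

Sets that miss a heavy source fall below $\theta$ by Step 1. Sets with unsafe $L$ have accuracy at most $A_0-\Omega(M^{-6})+O(M^{-7})<\theta$. Therefore $\hat A(T)\ge\theta$ if and only if $T$ consists of the heavy sources and $K$ light sources with $s(L)=t$. Any set of items can be padded to size $K$ with fillers, so such a $T$ exists exactly for yes-instances. □

On these instances the test $\hat A(T)\ge\theta$ is easy for every $T$, so an oracle for that test would not help.

COROLLARY 5.2. *Assume P ≠ NP, the setting of Theorem 5.1, and unit costs. No polynomial-time algorithm finds a feasible solution of* MINCLIMITG *whenever one exists. If a threshold gain function may be given as input, none achieves a positive approximation ratio for* MAXGLIMITC *or* MARGINALISM*, even by exceeding the budget.* □

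PROOF. Let $G$ be $m+1$ on $[\theta,1]$ and 0 elsewhere, and put $\tau_g=m+1$ and $\tau_c=m$. Meeting the target, having positive gain and having positive profit are each equivalent to $\hat A(T)\ge\theta$. □

The constant-cost algorithm of [5, Theorem 5.3] tries only prefixes of the accuracy order. It fails on the instance above with $s=(1,2)$ and $t=1$. It remains correct for the models of Lemma 3.2.

### 5.2 Approximation schemes

We leave the accuracies untouched and guess only the sorted vector of prices. A *profile* is a vector $u_1\ge\dots\ge u_k$, viewed as $k$ slots with price limits. A set of $k$ sources *fits* $u$ if its members can be placed in distinct slots within those limits.

**Algorithm 1: FILL($u$)**

1. For $j=k,k-1,\dots,1$, place in slot $j$ the most accurate unused source of cost at most $u_j$. Fail if there is none.
2. Return the sources placed.

The following is a special case of Gale's theorem on optimal assignments [6].

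LEMMA 5.3. *If $T$ fits $u$, then* FILL$(u)$ *succeeds and its output dominates $T$.* □

PROOF. Start with a valid placement of $T$. We maintain a valid placement that dominates $T$ and agrees with FILL on all slots after $j$. Its source $X$ in slot $j$ is available to FILL, so FILL chooses some $Y$ with $A(Y)\ge A(X)$. If $Y$ is not in the placement, replace $X$ by $Y$. If $Y$ is in a slot $i<j$, exchange the two, which is valid because $C(X)\le u_j\le u_i$. The placement now agrees with FILL on slot $j$ as well. □

To get few profiles, we let them change only at geometrically spaced positions. This sparsification and the counting that goes with it follow Chakrabarty and Swamy [2].

LEMMA 5.4. *For rational $\varepsilon\in(0,1]$ we can list $m^{O(1/\varepsilon)}$ sets, in time $m^{O(1/\varepsilon)}$ times a polynomial in the input length, such that every $T$ is dominated by a listed set of cost at most $(1+\varepsilon)C(T)$.* □

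PROOF. Put $\delta=\varepsilon/4$. If $\delta<1/m$, list all $2^m\le2^{1/\delta}$ sets. Otherwise let $j_1=1$ and $j_{l+1}=\lceil(1+\delta)j_l\rceil$, and call the intervals $[j_l,j_{l+1})$ *blocks*. The number of blocks meeting $[1,m]$ is $J\le1+\log_{1+\delta}m$. Put $I=\lceil\log_{1+\delta}(m/\delta)\rceil$.

For each $k\le m$ and each source cost $c$, take all profiles of length $k$ that are constant on blocks and have entries in the grid $\{c(1+\delta)^{-i}:0\le i\le I\}$. List the empty set and the output of FILL on each profile where it succeeds. Because profiles are non-increasing, their number is at most $m^2\binom{I+J}{J}\le m^22^{I+J}=m^{O(1/\varepsilon)}$.

Now let a nonempty $T$ have costs $c_1\ge\dots\ge c_k$, and take $c=c_1$. For $j$ in block $l$, put $c'_j=c_{j_l}\ge c_j$, and let $u_j$ be the least grid value that is at least $c'_j$. Then $u$ is one of our profiles, and $T$ fits it.

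Fix $x\ge0$, and suppose exactly $q$ of the $c_j$ exceed $x$. If $c'_j>x$ and $j$ lies in block $l$, then $j_l\le q$, so $j<(1+\delta)j_l\le(1+\delta)q$. Thus at most $(1+\delta)q$ of the $c'_j$ exceed $x$. Integrating over $x$ gives $\sum_jc'_j\le(1+\delta)C(T)$. Since $u_j\le(1+\delta)c'_j+\delta c/m$,

$$\sum_j u_j\le\bigl((1+\delta)^2+\delta\bigr)C(T)\le(1+\varepsilon)C(T).$$

By Lemma 5.3, FILL$(u)$ is the required set. □

THEOREM 5.5. *Assume full coverage. Let the model be VOTE with any popularities or, given an oracle, matched ACCU or POPACCU with one false value. For rational $\varepsilon\in(0,1]$ there are deterministic algorithms with the following guarantees. Running times omit a polynomial in the input length.*

1. *For* MINCLIMITG*, in time $m^{O(1/\varepsilon)}$: a set of gain at least $\tau_g$ and cost at most $1+\varepsilon$ times the optimum, or a correct report that the target is unattainable.*
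2. *For* MAXGLIMITC*, in time $m^{O(1/\varepsilon)}$: a set of cost at most $(1+\varepsilon)\tau_c$ whose gain is at least the optimum for budget $\tau_c$.*
3. *For unbudgeted* MARGINALISM*, if $\gamma\in(0,1]$ and $G(A(S))\ge\gamma G(1)$ for every source, in time $m^{O(1/(\gamma\varepsilon))}$: a set with at least $1-\varepsilon$ times the optimal profit.* □

PROOF. Evaluate every set in the list of Lemma 5.4, using Theorem 4.1 or the oracle. By Lemma 3.2, for every $T$ some listed set has at least the gain of $T$ and at most $1+\varepsilon$ times its cost. For (1), return the cheapest listed set that meets the target, and report failure if there is none. For (2), return the listed set of highest gain among those of cost at most $(1+\varepsilon)\tau_c$.

For (3), build the list with $\gamma\varepsilon/2$ in place of $\varepsilon$. Add all sets of at most $2/\gamma$ sources, and return the most profitable candidate. Let $T$ be optimal, with profit $P\ge0$. If $|T|\le2/\gamma$, then $T$ is a candidate.

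Otherwise the cheapest $S\in T$ costs at most $\gamma C(T)/2$. Since $P\ge0$, we have $C(T)\le G(1)$. So $S$ alone has gain $G(A(S))\ge\gamma C(T)$, and the optimality of $T$ gives $P\ge\gamma C(T)/2$. The listed set for $T$ therefore has profit at least $P-\gamma\varepsilon C(T)/2\ge(1-\varepsilon)P$. □

When all accuracies are at least $1/2$, part 3 applies with $\gamma=1/7$ to all three gain functions in the experiments of [5], including STEPGAIN. For them, $G(1/2)/G(1)$ is $1/2$, $1/4$ and $50/303$.

### 5.3 A matching bound on oracle calls

The algorithm for MINCLIMITG works for every order-respecting accuracy function. In that generality its exponent is optimal up to a constant factor.

THEOREM 5.6. *Fix $\varepsilon\le1/32$ and let $m$ be large enough. Suppose an oracle algorithm $(1+\varepsilon)$-approximates* MINCLIMITG*, with probability at least $2/3$, for every order-respecting accuracy function on at most $m$ sources. Then it makes $m^{\Omega(1/\varepsilon)}$ oracle calls in the worst case.* □

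PROOF. Put $d=\lfloor1/(16\varepsilon)\rfloor$, and let $J$ be the largest multiple of 8 that is at most $(d\ln m)/4$. Define $n_1=d$, $g_l=\lceil n_l/d\rceil$ and $n_{l+1}=n_l+g_l$. Then $n_{J+1}\le d(1+2/d)^J\le d\sqrt m$.

Create levels $1,\dots,J$ of strictly decreasing accuracy. Level $l$ has $n_{J+1}$ sources, each of cost $\sum_{i=l}^J1/g_i$. For large $m$ this makes at most $m$ sources. If $N_l(T)$ counts the members of $T$ on levels $1,\dots,l$, then $C(T)=\sum_lN_l(T)/g_l$.

For $X\subseteq\{1,\dots,J\}$ of size $J/2$, say that $T$ *covers* $X$ if $N_l(T)\ge n_l$ for all $l$ and $N_l(T)\ge n_l+g_l$ for $l\in X$. These lower bounds are non-decreasing in $l$, so some set meets all of them with equality. Its cost is $B=\sum_ln_l/g_l+J/2\le(d+1)J$.

Greedily choose a family $\mathcal X$ of such sets $X$ with pairwise symmetric differences of size at least $J/4$, as in Gilbert's bound [7]. Each choice excludes at most $2^{.82J}$ of at least $2^J/(J+1)$ sets, so $|\mathcal X|=m^{\Omega(1/\varepsilon)}$. A set covering two members of $\mathcal X$ costs at least $B+J/8$. This exceeds $(1+\varepsilon)B$, because $\varepsilon(d+1)<1/8$.

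Pick $X\in\mathcal X$ uniformly at random. Let $\hat A(T)=1$ if $T$ covers $X$ or covers two members of $\mathcal X$, and let $\hat A(T)=0$ otherwise. This function is order-respecting. With accuracy target 1, a valid output must cover $X$ and no other member.

Fix the algorithm's random bits, and run it for at most $q$ calls against the oracle that answers 1 exactly on sets covering at least two members. At most $q+1$ members are the sole member covered by some query or by the output. For every other $X$, the real run is identical and does not succeed. So the success probability with $q$ calls is at most $(q+1)/|\mathcal X|$. □

## 6. EXTENSION FOR PARTIAL COVERAGE

With partial coverage, $\hat A$ is the quantity called *recall* in [5]. If only $w$ different coverages occur, parts 1 and 2 of Theorem 5.5 still hold, in time $m^{O(w/\varepsilon)}$. To see this, apply Lemma 5.4 to each coverage class and take all unions of one listed set per class. Couple each source with its image so that the two are silent together, and apply Lemma 3.2 to the sources that are not silent.

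For arbitrary coverages, [5] asks whether selection is in polynomial time under constant costs. Unless P = NP, it is not.

THEOREM 6.1. *Assume partial coverage and one false value.*

1. *For VOTE, deciding whether some $T$ has $\hat A(T)\ge\theta$ is NP-complete. Hence the conclusions of Corollary 5.2 hold.*
2. *For matched ACCU and for POPACCU, all three selection problems are NP-hard at unit costs, with a threshold gain function as input.* □

PROOF. Membership in NP for VOTE follows from Theorem 4.1. With one false value, POPACCU coincides with matched ACCU, so we treat VOTE and ACCU.

Describe a source by the pair of its probabilities of providing the true and the false value. We use two *base* sources and several *light* sources of very small coverage. Let $\varphi_{ij}$ be the success probability when both base sources are selected, $i$ light sources provide the true value, and $j$ provide the false one.

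| Model | Base sources | $\varphi_{00}$ | $\varphi_{10}$ | $\varphi_{01}$ | $\varphi_{20}$ | $\varphi_{11}$ | $\varphi_{02}$ |
|---|---|---|---|---|---|---|---|
| VOTE | $(.7,.2)$, $(.7,.2)$ | .77 | .94 | .56 | .98 | .775 | .245 |
| ACCU | $(.6,.4)$, $(.45,.05)$ | .75 | .95 | .45 | 1 | .75 | 0 |

For VOTE, the base margin for the truth is $2,1,0,-1,-2$ with probabilities $.49,.14,.29,.04,.04$. The $.29$ includes probability $.01$ that both are silent. For ACCU, the base score ratio for the truth is $\frac{27}2,6,\frac32,\frac23,\frac16,\frac2{27}$ with probabilities $.27,.18,.3,.2,.03,.02$. Its row is valid whenever all light odds lie in $[3.9,4.1]$.

Define the linear form $\ell(a,b)=(\varphi_{10}-\varphi_{00})a+(\varphi_{01}-\varphi_{00})b$. Define a symmetric bilinear form $Q$ by

$$Q_{11}=\varphi_{20}-2\varphi_{10}+\varphi_{00},\quad Q_{12}=\varphi_{11}-\varphi_{10}-\varphi_{01}+\varphi_{00},\quad Q_{22}=\varphi_{02}-2\varphi_{01}+\varphi_{00}.$$

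Let $T$ consist of the base sources and a light set $L$, whose members have pairs $x_i=O(\delta)$. Recall is affine in each $x_i$, and its terms of degree at most two depend only on outcomes in which at most two light sources provide values. Therefore

$$\hat A(T)=\varphi_{00}+\sum_{i\in L}\ell(x_i)+\sum_{i<j\in L}Q(x_i,x_j)+O(\delta^3).\tag{3}$$

Given a SUBSET SUM instance, choose vectors $d$ and $u$ as follows, and put $\kappa=-Q(d,d)$.

- For VOTE, take $d=(21,17)$ and $u=0$. Then $\ell(d)=0$ and $\kappa=55.545$.
- For ACCU, take $d=(3,2)$ and $u=100\sigma\,(4,1)$. Then $\ell(d)=0$, $\kappa=.75$ and $\ell(u)=50\sigma$.

Create one light source for each $s_i$. For ACCU, add $r$ fillers with $s_i=0$. Give light source $i$ the pair

$$x_i=\delta(u+s_id)+\delta^2(e_i,0),\qquad e_i=\frac{\kappa ts_i-\kappa s_i^2/2-(r-1)Q(u,d)s_i}{\varphi_{10}-\varphi_{00}}.$$

For small $\delta>0$ these are valid good sources. As $\delta\to0$, their odds tend to $21/17$ for VOTE and to values in $[403/102,4]$ for ACCU. With $k=|L|$, substitution into (3) gives

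$$\hat A(T)=\varphi_{00}+\delta k\,\ell(u)+\delta^2\Bigl[\tbinom k2Q(u,u)+(k-r)Q(u,d)s(L)+\tfrac\kappa2\bigl(t^2-(s(L)-t)^2\bigr)\Bigr]+O(\delta^3).$$

Take $\delta$ small enough and set

$$\theta=\varphi_{00}+\delta r\,\ell(u)+\delta^2\Bigl[\tbinom r2Q(u,u)+\tfrac\kappa2\bigl(t^2-\tfrac12\bigr)\Bigr].$$

A set that misses a base source has recall at most $.7+O(\delta)<\theta$.

For VOTE we have $u=0$, so a set containing both base sources reaches $\theta$ exactly when $s(L)=t$. This proves (1).

For ACCU, consider sets of at most $r+2$ sources. Those containing both base sources have $k\le r$. If $k<r$, they fall short of $\theta$ by $\Omega(\delta)$. If $k=r$, they reach $\theta$ exactly when $s(L)=t$. Since any subset can be padded with fillers, it is NP-hard to decide whether $\theta$ is attainable at cost $r+2$.

Now let $G$ be $r+3$ on $[\theta,1]$ and 0 elsewhere, with $\tau_g=r+3$ and $\tau_c=r+2$. An optimal solution to any of the three problems decides this question, which proves (2). □

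## 7. RELATED WORK

The three selection problems, the comparison of the three fusion models, and the NP-completeness classification that we strengthen are from Dong, Saha and Srivastava [5]. Rekatsinas, Dong and Srivastava [13] later obtained guarantees for selecting dynamic sources when the profit is submodular. Fusion accuracy is not submodular: under two-valued voting, a second identical source adds nothing while a third does.

In crowdsourcing, the two-valued problem is called jury selection. Cao et al. [1] evaluate majority voting exactly and give a heuristic for paid jurors. Zheng et al. [14] study Bayesian voting, prove that its accuracy is monotone in worker quality, and also select heuristically. Dean et al. [4] allow repeated queries to models with general output distributions. Their plans meet the error constraints, but near-optimal cost is guaranteed only as the tolerated error tends to zero.

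The stochastic knapsack schemes of Li and Yuan [11] and De [3] approximate the distribution of a sum, and so relax the probability constraint. We know of no earlier polynomial-time algorithm that meets an arbitrary accuracy target exactly at $1+\varepsilon$ times the minimum cost, even for two-valued majority voting. Our scheme combines Gale's exchange argument [6] with the sparsification in [2]. Dominance between sets of Bernoulli variables also underlies the scheme of Nielsen, Rohwedder and Schewior [12] for a different problem, the ordering of unit-cost tests.

## 8. CONCLUSIONS AND RESEARCH AGENDA

With full coverage and an order-respecting model whose accuracy can be evaluated, an arbitrarily small relative increase in cost buys optimal accuracy in polynomial time. In the settings of Theorems 5.1 and 6.1(1), no increase does so unless P = NP. Three questions remain.

*Faster schemes for VOTE:* Theorem 5.6 concerns oracle algorithms only. A scheme that uses the structure of voting might run in time $f(\varepsilon)$ times a fixed polynomial.

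*Other popularities:* Theorem 5.1 uses two equally popular false values. We have not shown hardness for every distribution outside Lemma 3.2.

*Partial coverage:* For matched ACCU with arbitrary coverages we have proved NP-hardness, but whether a PTAS with no loss of accuracy exists, given the oracle, remains open.

## 9. REFERENCES

[1] C. C. Cao, J. She, Y. Tong, and L. Chen. Whom to ask? Jury selection for decision making tasks on micro-blog services. *PVLDB*, 5(11), 2012.

[2] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[3] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018.

[4] A. Dean, Z. Zhang, S. Jasin, and Y. Liu. Multi-LLM query optimization. arXiv:2603.24617, 2026.

[5] X. L. Dong, B. Saha, and D. Srivastava. Less is more: Selecting sources wisely for integration. *PVLDB*, 6(2):37–48, 2012. Statement numbers refer to the extended version.

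[6] D. Gale. Optimal assignments in an ordered set: An application of matroid theory. *J. Combinatorial Theory*, 4, 1968.

[7] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 1952.

[8] N. Hazon, Y. Aumann, S. Kraus, and M. Wooldridge. On the evaluation of election outcomes under uncertainty. *Artificial Intelligence*, 189, 2012.

[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[10] B. Levin. A representation for multinomial cumulative distribution functions. *Annals of Statistics*, 9(5), 1981.

[11] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

[12] M. A. Nielsen, L. Rohwedder, and K. Schewior. Non-adaptive evaluation of $k$-of-$n$ functions: Tight gap and a unit-cost PTAS. arXiv:2507.05877, 2025.

[13] T. Rekatsinas, X. L. Dong, and D. Srivastava. Characterizing and selecting fresh data sources. In *SIGMOD*, 2014.

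[14] Y. Zheng, R. Cheng, S. Maniu, and L. Mo. On optimality of jury selection in crowdsourcing. In *EDBT*, 2015.
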